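# Global optimization of semi-supervised clustering: tight bounds in the treewidth of the cannot-links

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia (2008) gave a method that reaches a global minimum of k-means clustering with must-links, cannot-links and cluster-dependent metrics in finitely many steps. We find a global minimum in time $N^{O(kdw\log k)}$ times a polynomial in the input length. Here $N$ is the number of must-link closures, $d$ is the dimension, and $w\ge1$ is the treewidth of the cannot-link graph. We also show, under a standard hypothesis on the clique problem, that this exponent is optimal up to a constant factor for all $k\ge3$, $d\ge1$ and $w\ge2$.

**Keywords** Semi-supervised clustering · Instance-level constraints · Global optimization · Treewidth · Parametric optimization

## 1 Introduction

Semi-supervised clustering divides $n$ patterns in $\mathbb R^d$ into $k$ clusters with the help of partial information about their classes. We consider information in the form of instance-level constraints (Wagstaff et al. 2001). Must-linked patterns have to share a cluster, and cannot-linked patterns have to be separated. The goal is a partition of least square-error among those that satisfy every constraint.

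In Xia (2008), the problem is formulated as a concave program in which each cluster may have its own metric. The main result there is that an adaptation of Tuy's concavity cuts finds a global minimum in finitely many steps. The argument rests on the finiteness of the set of assignments and gives no polynomial bound. Later exact methods use column generation (Babaki et al. 2014) or semidefinite branch-and-cut (Piccialli et al. 2022), also without such a bound. Ding and Xu (2020) give approximation schemes for several constrained models. Subexponential algorithms for sparse constraint satisfaction have recently been announced (see Gaspers 2026), but their running times are superpolynomial and grow with the magnitude of the costs.

More is known without constraints. Inaba et al. (1994) enumerate Voronoi partitions in $O(n^{kd+1})$ operations. Bai et al. (2026) improve this in the plane. They also show, by a reduction from the clique problem, that an exponent of order $kd$ is needed when $d\ge3$. Onn and Rothblum (2004) and Michini and Wang (2026) treat feasible polytopes with few edge directions. With cannot-links, however, optimal clusters need not be Voronoi cells, and there can be exponentially many edge directions. For $k\ge3$ even feasibility is NP-complete (Davidson and Ravi 2005), so a polynomial bound has to depend on the structure of the links. We know of no earlier polynomial bound for $k\ge3$, even when the cannot-links form a path.

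Our approach comes from parametric optimization. For one parameter, Fernández-Baca and Slutzki (1994) bound the number of optimal solutions on graphs of bounded treewidth, and Hrubeš and Yehudayoff (2021) bound it by the size of a monotone formula. For shortest paths with $D$ parameters, Chillara, Gajjar and Raja obtain the quasi-polynomial bound $n^{O(D\log n)}$ (see Michini and Wang 2026). We need a polynomial bound with $D=k(d+1)$ parameters.

In this paper, we replace finite termination by an explicit running time, for the full model of Xia (2008) and arbitrary rational data. If the cannot-link graph on the $N$ must-link closures has treewidth $w\ge1$, the time is
$$N^{O(kdw\log k)}$$
times a polynomial in the input length (Theorem 1). For fixed $k$ and $d$, the method is also polynomial on dense graphs of bounded rank-width, and on all graphs when $k=2$.

We then show that each of the four factors in the exponent is needed (Theorem 2 and Corollary 1). For all $k\ge3$, $d\ge1$ and $w\ge2$, the problem is as hard as finding a clique of size $\Omega(kdw\log k)$. In particular, it is W[1]-hard in the treewidth already for three clusters on a line. These reductions make no use of the Exponential Time Hypothesis.

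Section 2 sets up the model. Section 3 identifies a small set of solutions that contains a global minimum. Section 4 gives the algorithm and its complexity, and Sect. 5 constructs the hard examples.

## 2 The mathematical model

An instance consists of patterns $\mathbf a_1,\dots,\mathbf a_n\in\mathbb Q^d$, not necessarily distinct, an integer $k\ge2$, symmetric positive semidefinite matrices $M_1,\dots,M_k\in\mathbb Q^{d\times d}$, and the links. We denote its bit length by $|I|$. We write $[k]=\{1,\dots,k\}$ and $\|\mathbf v\|_M^2=\mathbf v^TM\mathbf v$. Logarithms are binary, and implied constants are absolute unless stated otherwise.

*The integer programming model.* The model of Xia (2008) is
$$
\begin{aligned}
\min_{x_{ij},\,\mathbf c_j}\quad&\sum_{j=1}^k\sum_{i=1}^n x_{ij}\|\mathbf a_i-\mathbf c_j\|_{M_j}^2\\
\text{s.t.}\quad&\textstyle\sum_{j=1}^k x_{ij}=1&&(i\in[n])\\
&x_{ij}=x_{i'j}&&(\mathbf a_i,\mathbf a_{i'}\text{ must-linked};\ j\in[k])\\
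&x_{ij}+x_{i'j}\le1&&(\mathbf a_i,\mathbf a_{i'}\text{ cannot-linked};\ j\in[k])\\
&x_{ij}\in\{0,1\}&&(i\in[n];\ j\in[k]).
\end{aligned}\tag{1}
$$
Clusters may be empty. The centroid of a nonempty cluster is an optimal center for it.

*The coloring model.* Let $L_1,\dots,L_N\subseteq[n]$ be the must-link closures, that is, the connected components formed by the must-links. A cannot-link inside a closure makes (1) infeasible, so we assume there is none. The *cannot-link graph* $G$ has vertex set $V=[N]$, with $u$ and $v$ adjacent when a cannot-link joins $L_u$ to $L_v$.

The feasible assignments form the family $F_G$ of proper colorings $\chi:V\to[k]$. Let $\mathrm{cost}(\chi,\mathbf c)$ be the objective of (1), and let $\mathrm{SSE}(\chi)=\min_{\mathbf c}\mathrm{cost}(\chi,\mathbf c)$.

*The parametric model.* Put $D=k(d+1)$. A parameter $\theta\in\mathbb R^D$ consists of vectors $\mathbf p_j\in\mathbb R^d$ and numbers $\pi_j$, for $j\in[k]$. For $U\subseteq V$ and a coloring $\chi:U\to[k]$, define the affine function
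$$
\ell_\chi(\theta)=\sum_{v\in U}\sum_{i\in L_v}\Big(\|\mathbf a_i\|^2_{M_{\chi(v)}}+\mathbf p_{\chi(v)}^T\mathbf a_i+\pi_{\chi(v)}\Big).
$$
Given centers $\mathbf c$, let $\theta(\mathbf c)$ have $\mathbf p_j=-2M_j\mathbf c_j$ and $\pi_j=\|\mathbf c_j\|_{M_j}^2$. Then
$$
\mathrm{cost}(\chi,\mathbf c)=\ell_\chi(\theta(\mathbf c))\qquad(\chi\in F_G).\tag{2}
$$

## 3 The solutions

In Sect. 3.1 we define the candidate solutions. In Sect. 3.2 we bound their number in terms of the depth of an expression for the feasible set. In Sect. 3.3 we construct shallow expressions.

### 3.1 Candidates

A *family* is a set of colorings with a common domain $U\subseteq V$. To break ties we use $\tau(\chi)=\sum_{v\in U}(k+1)^v\chi(v)$, which is injective and additive over disjoint domains.

For a nonempty family $F$, let $\mathrm{best}(F,\theta)$ be the member whose pair $(\ell_\chi(\theta),\tau(\chi))$ is lexicographically least. The set of *candidates* of $F$ is
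$$
\mathrm{Cand}(F)=\{\mathrm{best}(F,\theta):\theta\in\mathbb R^D\}.
$$
For $\chi\in F$, we have $\mathrm{best}(F,\theta)=\chi$ exactly when, for all $\psi\in F$,
$$
\ell_\chi(\theta)<\ell_\psi(\theta)\ \text{ if }\tau(\psi)<\tau(\chi),\qquad \ell_\chi(\theta)\le\ell_\psi(\theta)\ \text{ otherwise}.\tag{3}
$$
Hence these parameters $\theta$ form a convex set.

**Lemma 1** *If (1) is feasible, then $\mathrm{Cand}(F_G)$ contains a global minimum.*

*Proof* Let $(\chi^*,\mathbf c^*)$ be optimal, and let $\chi=\mathrm{best}(F_G,\theta(\mathbf c^*))$. By (2),
$$\mathrm{SSE}(\chi)\le\mathrm{cost}(\chi,\mathbf c^*)\le\mathrm{cost}(\chi^*,\mathbf c^*).$$
So $\chi$ is optimal too. □

### 3.2 The number of candidates

For families $F'$ and $F''$ with disjoint domains, let $F'\times F''=\{\chi'\cup\chi'':\chi'\in F',\ \chi''\in F''\}$. An *expression* is a rooted binary tree with a family at each node, subject to two rules:

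- The family at a leaf has at most one member.
- The family at an inner node is either the union of the families of its children, which then have the same domain, or their product.

The expression represents the family at its root. Its *depth* is the largest number of edges on a path from the root to a leaf.

Empty families can be removed from the bottom up. A product with an empty factor is empty, and a union with an empty child is replaced by its other child. So when the root family is nonempty, we may assume that all families in the expression are nonempty. Since $\ell$ and $\tau$ are additive,
$$
\begin{aligned}
\mathrm{best}(F'\times F'',\theta)&=\mathrm{best}(F',\theta)\cup\mathrm{best}(F'',\theta),\\
\mathrm{best}(F'\cup F'',\theta)&\in\{\mathrm{best}(F',\theta),\mathrm{best}(F'',\theta)\}.
\end{aligned}\tag{4}
$$

A direct induction on (4) would square the number of candidates at each product. We avoid this by following $D$ families at once. For nonempty families $F_1,\dots,F_r$, let $\#(F_1,\dots,F_r)$ be the number of distinct tuples
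$$\big(\mathrm{best}(F_1,\theta),\dots,\mathrm{best}(F_r,\theta)\big),\qquad\theta\in\mathbb R^D.$$

The next lemma is an analogue of Weibel's (2012) bound for Minkowski sums of many polytopes, and it needs no general position. Its proof uses the standard lexicographic form of Helly's theorem (Matoušek 2002, Sect. 8.1).

**Lemma 2** *For $r\ge D$,*
$$
\#(F_1,\dots,F_r)\le\sum_{S\subseteq[r],\ |S|=D}\#(F_i:i\in S).
$$

*Proof* Choose a finite set $W\subset\mathbb R^D$ on which every tuple occurs. For $\chi\in F_i$, let
$$K(i,\chi)=\mathrm{conv}\{\theta\in W:\mathrm{best}(F_i,\theta)=\chi\}.$$
By convexity of (3), $\mathrm{best}(F_i,\theta)=\chi$ throughout $K(i,\chi)$.

Fix an occurring tuple $(\chi_1,\dots,\chi_r)$. For nonempty $S\subseteq[r]$, the set $\bigcap_{i\in S}K(i,\chi_i)$ is nonempty and compact. Let $\theta_S$ be its lexicographically least point.

The set $Y$ of points lexicographically smaller than $\theta_{[r]}$ is convex, and the sets $Y,K(1,\chi_1),\dots,K(r,\chi_r)$ have no common point. By Helly's theorem, some $D+1$ of them have no common point. One of these must be $Y$, because the other sets intersect. The remaining $D$ indices form a set $S$ with $\theta_S=\theta_{[r]}$.

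The pair $(S,(\chi_i)_{i\in S})$ determines $\theta_S$. It therefore determines the whole tuple, since $\chi_i=\mathrm{best}(F_i,\theta_S)$ for every $i\in[r]$. The number of such pairs is at most the stated sum. □

**Proposition 1** *A nonempty family with an expression of depth $h$ has at most $4^{Dh}$ candidates.*

*Proof* Let $T(h)$ be the maximum of $\#(F_1,\dots,F_r)$ over all lists of $r\le D$ nonempty families with expressions of depth at most $h$. Then $T(0)=1$.

Take such a list with $h\ge1$, and suppose that $u$ of its roots are unions. Form a new list by replacing each union by one of its children, replacing each product by both children, and keeping each leaf. There are $2^u$ ways to do this. By (4), every tuple of the original list is obtained from a tuple of one of the new lists by joining the two entries of each product.

A new list has $r'\le2D-u$ members, each of depth at most $h-1$. If $r'\le D$, it has at most $T(h-1)$ tuples. Otherwise it has at most $\binom{r'}{D}T(h-1)$ tuples by Lemma 2. Both bounds are at most $2^{2D-u}T(h-1)$. Therefore
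$$T(h)\le2^u\,2^{2D-u}\,T(h-1)=4^D\,T(h-1).$$
Finally, $|\mathrm{Cand}(F)|=\#(F)\le T(h)$. □

### 3.3 Expressions for the cannot-links

Let $w$ be the treewidth of $G$, and let $s$ be the number of vertices in its largest component. We use a standard separator property (Cygan et al. 2015, Chap. 7). Every nonempty $U\subseteq V$ contains a set $S$ of at most $w+1$ vertices such that each component of $G[U\setminus S]$ has at most $|U|/2$ vertices.

**Lemma 3** *An expression for $F_G$ of depth at most*
$$
h=\lceil\log N\rceil+\big(\lceil(w+1)\log k\rceil+2\big)\big(1+\lfloor\log_{3/2}s\rfloor\big)
$$
*can be built in time $2^{O(h)}|I|^{O(1)}$. If $k=2$, an expression of depth at most $\lceil\log N\rceil+1$ can be built in polynomial time.*

*Proof* The family $F_G$ is the product of the families of the components of $G$. A balanced tree of products has depth at most $\lceil\log N\rceil$. If $k=2$, each component has zero or two proper colorings, which proves the second claim.

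For general $k$, let $F(U,\Lambda)$ be the family of proper colorings of $G[U]$ in which each vertex $v$ takes a color from a list $\Lambda(v)$. We start with a component and full lists. The family for $U=\emptyset$ is a leaf containing the empty coloring.

For $U\ne\emptyset$, find a smallest separator $S$ as above by trying subsets in order of size. Put the components of $G[U\setminus S]$ into a set $U'$, largest first, until $|U'|\ge|U|/3$ or none remains. Let $U''$ consist of the other components. Then $|U'|,|U''|\le2|U|/3$, and no edge joins $U'$ to $U''$. Hence
$$
F(U,\Lambda)=\bigcup_{\psi\in F(S,\Lambda)}\{\psi\}\times F(U',\Lambda_\psi)\times F(U'',\Lambda_\psi),
$$
where $\Lambda_\psi(v)$ is $\Lambda(v)$ without the colors that $\psi$ gives to neighbors of $v$.

The union has at most $k^{w+1}$ terms, so this step adds at most $\lceil(w+1)\log k\rceil+2$ to the depth. There are at most $1+\lfloor\log_{3/2}s\rfloor$ nested steps. The expression has fewer than $2^{h+1}$ nodes, and each search for a separator tries at most $(s+1)^{w+1}=2^{O(h)}$ sets. □

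Dense graphs can also have shallow expressions. The *cut-rank* of $U\subseteq V$ is the rank over $GF(2)$ of the adjacency matrix between $U$ and $V\setminus U$. It is subadditive and invariant under complementation. The graph $G$ has *rank-width* at most $r$ if there is a tree of maximum degree three with leaf set $V$, each edge of which splits $V$ into two sets of cut-rank at most $r$. For fixed $r$, a tree with the weaker bound $r'=3r+1$ can then be found in polynomial time (Oum and Seymour 2006). We balance this tree by the usual centroid method.

**Lemma 4** *Fix $k$ and $r$. If $G$ has rank-width at most $r$ and $N\ge2$, an expression for $F_G$ of depth $O_{k,r}(\log N)$ can be built in polynomial time.*

*Proof* In the tree just described, call a subtree a *piece* if it is a single node or at most two edges leave it. The elements of $V$ in a piece form a set of cut-rank at most $2r'$.

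In a piece with more than one node, choose a node $x$ whose removal leaves components of at most half the size. If two edges leave the piece, let $x'$ be the median of $x$ and their two inner ends. Otherwise let $x'=x$. Removing $x$ and $x'$ leaves at most five components. At most two edges leave each of them, because a median separates its three defining nodes from one another.

Thus the piece splits into at most seven pieces of at most half its size. We recurse, and join the parts one at a time. After discarding empty sets, we obtain a binary hierarchy of subsets of $V$ with root $V$, singleton leaves and height $O(\log N)$. All its sets have cut-rank at most $14r'$.

The vertices of such a set $U$ fall into at most $2^{14r'}$ classes according to their neighbors outside $U$. The *signature* of a proper coloring of $G[U]$ is the set of pairs (class, color) that occur in it. The number of signatures is bounded in terms of $k$ and $r$.

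Let $U'$ and $U''$ be the children of $U$. Between a class of $U'$ and a class of $U''$, either all edges are present or none is. Moreover, each class of a child lies within a class of $U$. So the signatures of proper colorings $\chi'$ and $\chi''$ of the children determine whether $\chi'\cup\chi''$ is proper, and they determine its signature.

The family with a given signature on $U$ is therefore a union of boundedly many products of such families on $U'$ and $U''$. Each level of the hierarchy adds bounded depth, and $F_G$ is the union over the signatures at the root. □

## 4 The algorithm

### 4.1 Propagating the candidates

We compute the candidates along the expression, as in the polytope propagation of Pachter and Sturmfels (2004).

**Candidate algorithm**

*Initialization* Build an expression for $F_G$ and remove its empty families. If the root is empty, report that (1) is infeasible. Otherwise store at each leaf its single coloring.

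*Iteration* Process the inner nodes from the bottom up.

1. Let $Z$ be the union or the product of the lists stored at the two children, according to the type of the node.
2. Store those $\chi\in Z$ for which the system (3), with $\psi$ ranging over $Z$, has a solution.

*Output* Evaluate SSE on the list at the root, and return a coloring of least value.

**Proposition 2** *Given an expression for $F_G$ of depth at most $h$, the algorithm solves (1) in time $2^{O(Dh)}|I|^{O(1)}$.*

*Proof* We show by induction that a node with family $F$ stores $\mathrm{Cand}(F)$. By (4) and the induction hypothesis, $\mathrm{Cand}(F)\subseteq Z\subseteq F$. Hence $\mathrm{best}(Z,\theta)=\mathrm{best}(F,\theta)$ for all $\theta$, and step 2 keeps exactly $\mathrm{Cand}(F)$. By Lemma 1, the output is a global minimum.

Proposition 1 gives $|Z|\le16^{Dh}$. To test (3), add a common slack variable $\varepsilon\le1$ to its strict inequalities, make them weak, and maximize $\varepsilon$. The system is solvable exactly when this linear program is feasible with a positive optimum. The program has $D+1$ variables, at most $|Z|+1$ constraints, and coefficients of length $|I|^{O(1)}$. It is solved in time polynomial in its size. There are fewer than $2^{h+1}$ nodes, and each value of SSE is computed exactly from the centroids. □

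### 4.2 Complexity

**Theorem 1** *There is a deterministic algorithm that finds a global minimum of (1), or reports infeasibility, in time*
$$
\big(kN\,s^{\,w\log k}\big)^{O(kd)}\,|I|^{O(1)},
$$
*where $w$ is the treewidth of the cannot-link graph and $s$ is the size of its largest component. For $w\ge1$ this is at most $N^{O(kdw\log k)}|I|^{O(1)}$. In addition:*

1. *For $k=2$ and arbitrary links, (1) can be solved in time $(2N)^{O(d)}|I|^{O(1)}$.*
2. *For fixed $k$, $d$ and $r$, it can be solved in polynomial time when $G$ has rank-width at most $r$.*

*Proof* The depth in Lemma 3 is $O(\log(kN)+w\log k\log s)$, since either $s=1$ and $w=0$, or $s\ge2$ and $w\ge1$. Apply Proposition 2 with $D\le2kd$. If $w\ge1$, then $N\ge2$ and $k\le N^{\log k}$, which gives the simpler bound. The two additional claims follow in the same way from the second part of Lemma 3 and from Lemma 4. □

The algorithm does not need to know $w$. Without cannot-links its exponent is $O(kd)$, as in Inaba et al. (1994). For $k=2$ the feasible polytope is an affine image of a cube, so that case can also be derived from Onn and Rothblum (2004).

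*Remark 1* The graph $G$ is a minor of the graph formed on the patterns by all the links. Suppose that at most $(1/2-\varepsilon)n$ pairs are chosen uniformly at random, with $\varepsilon>0$ fixed. With high probability, each component of that graph has $O_\varepsilon(\log n)$ vertices and at most one cycle (Erdős and Rényi 1960). Then $w\le2$ and $s=O_\varepsilon(\log n)$, whichever pairs are declared must-links.

## 5 Hard examples

We now show that the exponent in Theorem 1 has the right order. Throughout this section $k\ge3$, $d\ge1$ and $w\ge2$ are given. Put
$$
p=(k-1)d-1,\qquad t=\Big\lfloor\frac{w+1}2\Big\rfloor,\qquad b=\lfloor\log k\rfloor,\qquad\kappa=ptb.
$$
Since $p\ge kd/3$, $t\ge w/2$ and $b\ge(\log k)/2$, we have $\kappa\ge kdw(\log k)/12$.

We will encode a Boolean formula by giving each literal a private copy of the variables it needs. This keeps the treewidth small. No link requires the copies to agree; the concavity of the square-error does that.

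### 5.1 Forcing copies to agree

Let $H$ be a graph whose vertices have *types* in $[\mu]$, with every type occurring. Suppose that each vertex $u$ of type $i$ has a designated neighbor $u(j)$ of type $j$, for every $j>i$. Let $\mathrm E_i$ denote the average over the vertices $u$ of type $i$, and put $\rho=(\mu k|V(H)|)^2$. For a labeling $z:V(H)\to[k]$, define
$$
\alpha(z)=\sum_i\rho^i\,\mathrm E_i[z_u],\qquad
\beta(z)=\sum_i\rho^{2i}\,\mathrm E_i[z_u^2]+2\sum_{i<j}\rho^{i+j}\,\mathrm E_i[z_uz_{u(j)}].\tag{5}
$$
Matsui (1996) used geometric weights of this kind to force integrality with a single concave square. Here they force agreement.

**Lemma 5** *We have $\beta(z)\ge\alpha(z)^2$, with equality if and only if $z$ is constant on each type.*

*Proof* Write $\bar z_i=\mathrm E_i[z_u]$. Then
$$
\beta-\alpha^2=\sum_i\rho^{2i}\,\mathrm E_i[(z_u-\bar z_i)^2]+2\sum_{i<j}\rho^{i+j}\,\mathrm E_i[z_u(z_{u(j)}-\bar z_j)].
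$$
This vanishes if $z$ is constant on each type. Otherwise, let $j_0$ be the largest type on which $z$ is not constant.

The variance of $T$ integers that are not all equal is at least $1/T^2$. So the first sum is at least
$$\rho^{2j_0}/|V(H)|^2=\mu^2k^2\rho^{2j_0-1}.$$
The cross terms with $j>j_0$ vanish. The remaining ones have $i+j\le2j_0-1$, so their total absolute value is at most $\mu(\mu-1)k^2\rho^{2j_0-1}$. Hence $\beta-\alpha^2>0$. □

### 5.2 From formulas to constraint networks

A *constraint network* is a graph in which each vertex has a list of allowed values in $[k]$, and each edge has a set of forbidden pairs of values for its ends. Lists equal $[k]$ unless specified. A labeling is *admissible* if it obeys the lists and avoids the forbidden pairs. A function $\varphi$ of the labeling is *separable* if it is given as $\sum_u\varphi_u(z_u)$ with rational tables $\varphi_u$.

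Formulas are built from literals by binary $\wedge$ and $\vee$. The recursion below is in the spirit of the parametric shortest path examples of Mulmuley and Shah (2001).

**Lemma 6** *Let $m\ge1$, and let $\Phi$ be a formula with $\sigma$ leaves and at most $\kappa m$ variables. In time $(kdw\sigma2^m)^{O(1)}$ one can build a constraint network of treewidth at most $w$ and separable functions $\alpha_l,\beta_l$, for $l\in[p]$, with these properties:*

1. *Every admissible labeling satisfies $\beta_l\ge\alpha_l^2$ for all $l$.*
2. *Some admissible labeling gives equality for all $l$ if and only if $\Phi$ is satisfiable.*

*Proof* Let $\mu=tm$. Arrange the Boolean variables in words of $b$ bits, indexed by $(l,i)\in[p]\times[\mu]$. A value $z\in[k]$ encodes the word $(z-1)\bmod2^b$, and every word has an encoding.

*The copies.* Split the types $[\mu]$ into $m$ consecutive blocks of size $t$. Define graphs $Q_m,\dots,Q_1$ in turn. The graph $Q_r$ consists of a *top clique*, with one vertex of each type in block $r$, and disjoint copies of $Q_{r+1},\dots,Q_m$. Its top clique is completely joined to the top clique of each of these copies.

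The graph $Q_1$ has $t2^{m-1}$ vertices and contains every type. Each vertex has a neighbor of every larger type. The top cliques form a tree, and taking each of them together with its parent as a bag gives a tree decomposition of width at most $2t-1\le w$.

For each $l\in[p]$, let $H_l$ be a disjoint union of copies of $Q_1$. It has one copy for each leaf of $\Phi$ whose variable lies in a word $(l,\cdot)$, and one extra copy. The edges of $H_l$ forbid nothing. Define $\alpha_l$ and $\beta_l$ on $H_l$ by (5).

*Separability.* Only the products $z_uz_v$ in $\beta_l$ are not separable, and each belongs to an edge $uv$. For each such product and each $(r,r')\in[k]^2$, add a vertex $x=x(r,r')$ with list $\{1,2,3\}$, adjacent to $u$ and $v$. Impose
$$
\begin{aligned}
z_x=1&\ \Rightarrow\ z_u\ne r,\\
z_x=2&\ \Rightarrow\ z_u=r\text{ and }z_v\ne r',\\
z_x=3&\ \Rightarrow\ z_u=r\text{ and }z_v=r'.
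\end{aligned}
$$
These conditions are sets of forbidden pairs on the edges $xu$ and $xv$. For any $z_u$ and $z_v$, they allow exactly one value of $z_x$. On admissible labelings we may thus replace $z_uz_v$ by the separable function $\sum_{r,r'}rr'\,\mathbf 1[z_{x(r,r')}=3]$.

*The formula.* Add the tree of $\Phi$. Its root has list $\{2,3\}$ and its other nodes have list $\{1,2,3\}$. A value other than 1 will certify that a node is true. We impose the following conditions.

- At an $\wedge$-node, a value other than 1 forbids the value 1 at both children.
- At an $\vee$-node, the value 2 forbids 1 at the left child, and the value 3 forbids 1 at the right child.
- A leaf whose variable lies in word $(l,i)$ is joined to one vertex $u$ of type $i$ in its own copy of $Q_1$. A value other than 1 at the leaf requires that the word encoded by $z_u$ make the literal true.

The edges added for the formula are bridges. Each vertex added for separability needs only a bag of size three. So the treewidth is at most $w$.

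Property 1 follows from Lemma 5. If an admissible labeling gives equality for all $l$, then it is constant on each type of each $H_l$, and so it encodes one truth assignment. By induction from the leaves, every formula node with a value other than 1 is true under this assignment. In particular, the root is true.

Conversely, encode a satisfying assignment identically in all copies. Give false formula nodes the value 1. Give each true $\vee$-node a value that points to a true child, and give the other true nodes the value 2. Together with the forced values $z_x$, this labeling is admissible, and Lemma 5 gives equality for all $l$. □

### 5.3 From constraint networks to patterns

We first replace forbidden pairs by ordinary edges, and at the same time fix the cluster sizes. Let
$$\mathcal E=\Big\{\mathbf y=(\mathbf y_1,\dots,\mathbf y_k)\in(\mathbb R^d)^k:\ \sum_j\mathbf y_j=\mathbf 0\Big\}.$$
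This space has dimension $p+1$. A *list coloring* is a proper coloring that obeys given lists.

**Lemma 7** *From a constraint network $H$ of treewidth at most $w$, one can build in time polynomial in $k$ and the size of $H$ a graph $J$ with lists. It has treewidth at most $w$, its vertex set contains $V(H)$, and it has these properties:*

1. *The restrictions to $V(H)$ of the list colorings of $J$ are exactly the admissible labelings.*
2. *Every list coloring of $J$ uses all $k$ colors equally often.*
3. *Given $\mathbf y^{u,r}\in\mathcal E$ for $u\in V(H)$ and $r\in[k]$, one can place the vertices of $J$ at points of the form $\mathbf 0$ or $\pm\mathbf y^{u,r}_j$ so that the following holds. In every list coloring with restriction $z$, the points of color $j$ sum to $\sum_u\mathbf y_j^{u,z_u}$.*

*Proof* We first enlarge the network. For each $u\in V(H)$, $r\in[k]$ and $j<k$, add a *switch* with list $\{j,k\}$. It is adjacent only to $u$, and is constrained to have value $j$ exactly when $z_u=r$. Add also an isolated *counterweight* with list $\{k\}$.

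Next, give every vertex $v$ now present $k-1$ pendant neighbors, constrained to have the values $z_v+1,\dots,z_v+k-1$ modulo $k$. Then $v$ and these neighbors use each value once. Every admissible labeling of $H$ extends uniquely to the enlarged network.

Now delete every edge $uv$, and insert one path for each of its forbidden pairs $(r,r')$. Such forbidding paths appear in Bonsma and Cereceda (2009). Choose colors $r_0=r,r_1,\dots,r_e=r'$ so that any three consecutive ones are distinct. Since $k\ge3$, we can take $e=2$ if $r\ne r'$, and $e=3$ if $r=r'$. The path is $u,x_1,\dots,x_e,v$, where $x_i$ has list $\{r_{i-1},r_i\}$.

If $z_u=r$, each $x_i$ is forced to take $r_i$, so the path can be colored exactly when $z_v\ne r'$. If $z_u\ne r$, give $x_i$ the color $r_{i-1}$ for $i<e$. Both colors in the list of $x_e$ differ from $r_{e-2}$, and one of them differs from $z_v$. Thus the path forbids precisely the pair $(r,r')$.

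Finally, for each inner vertex of these paths, add a pendant neighbor with the same list. Add also $k-2$ isolated vertices whose singleton lists are the remaining colors. These $k$ vertices use each color once.

This completes $J$ and proves properties 1 and 2. Adding pendant or isolated vertices and replacing edges by parallel paths keep the treewidth at most $w$, because $w\ge2$.

For property 3, place the switch of $(u,r,j)$ at $\mathbf y_j^{u,r}$ and its counterweight at $-\mathbf y_j^{u,r}$. Place all other vertices at $\mathbf 0$. The claim is immediate for colors $j<k$. It follows for color $k$ because all the points sum to $\mathbf 0$ and each $\mathbf y^{u,r}$ lies in $\mathcal E$. □

Next we enforce the lists through the objective. Let $J$ be any graph with lists and $n_0\ge1$ vertices, placed at points of norm at most $R$, where $R>0$. Let $\mathbf e$ be the first unit vector of $\mathbb R^d$, and put
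$$
\Gamma=n_0(k+1)^2R^2,\qquad K=16n_0(k+1)^2+1.
$$

The *anchored instance* has Euclidean metrics and no must-links. It contains the vertices of $J$ as patterns and the edges of $J$ as cannot-links. For each vertex $v$ and each color $j$, it also contains $K$ further patterns at $jR\mathbf e$, called *anchors*. These are cannot-linked to $v$ if $j$ is not in the list of $v$, and are unconstrained otherwise.

A solution is *standard* if it is a list coloring on $J$ and, for each $j$, puts all anchors at $jR\mathbf e$ in cluster $j$. Every list coloring extends to exactly one standard solution, and this solution is feasible.

**Lemma 8** *Every standard solution has $\mathrm{SSE}\le\Gamma$. Every feasible solution with $\mathrm{SSE}\le\Gamma$ can be turned into a standard solution without increasing its SSE.*

*Proof* For the first claim, use the centers $jR\mathbf e$. The anchors cost nothing, and each other pattern costs at most $(k+1)^2R^2$.

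For the second claim, fix centers at which the cost is at most $\Gamma$. Since $K(R/4)^2>\Gamma$, each open ball of radius $R/4$ around a point $jR\mathbf e$ contains a center. The $k$ balls are disjoint, so after renumbering the clusters, $\mathbf c_j$ lies in the $j$th ball. An anchor at $jR\mathbf e$ is then farther than $3R/4$ from every other center.

If a vertex of $J$ had a color $j$ outside its list, its $K$ anchors at $jR\mathbf e$ would lie in other clusters and would cost more than $\Gamma$. So the lists are obeyed. Moving every anchor to its nearest center now violates no cannot-link and does not increase the cost. □

### 5.4 The lower bound

**Theorem 2** *Let $k\ge3$, $d\ge1$, $w\ge2$ and $m\ge1$. Let $\Phi$ be a formula with $\sigma$ leaves and at most $\kappa m$ variables. In time $(kdw\sigma2^m)^{O(1)}$ one can construct an instance of (1) and a rational number $\gamma$ such that $\Phi$ is satisfiable if and only if some feasible solution has $\mathrm{SSE}\le\gamma$. The instance has $k$ clusters in dimension $d$, Euclidean metrics, no must-links, and a cannot-link graph of treewidth at most $w$.*

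*Proof* Take the network and the functions $\alpha_l,\beta_l$ from Lemma 6, and take $J$ from Lemma 7. Let $n_0=|V(J)|$. The anchored instance will have $P=Kn_0$ anchors at each location. This number does not depend on where the vertices of $J$ are placed. The anchors are pendant or isolated, so the treewidth remains at most $w$.

Let $\mathbf f_0\in\mathcal E$ have $j$th block $(j-\frac{k+1}2)\mathbf e$. By the Gram–Schmidt process without normalization, extend it to a rational orthogonal basis $\mathbf f_0,\dots,\mathbf f_p$ of $\mathcal E$. Put $\omega_l=\|\mathbf f_l\|^2$, and note that $\omega_0\ge1$. Define
$$
\beta=\sum_{l=1}^p\omega_l\beta_l,\qquad\Delta=\beta-\sum_{l=1}^p\omega_l\alpha_l^2.
$$
By Lemma 6, $\Delta\ge0$ on admissible labelings, and the value 0 is attained exactly when $\Phi$ is satisfiable.

Multiply together the denominators of all the $\omega_l$ and of all table entries of the $\alpha_l$ and $\beta_l$. Let $\delta\le1$ be the inverse square of this product. Then every value of $\Delta$ is an integer multiple of $\delta$. Let $B=1+\sum_u\max_r|\beta_u(r)|$, where the $\beta_u$ are the tables of $\beta$.

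For $R\ge1$, put
$$
\mathbf y(z)=-\frac{\beta(z)}{2PR\omega_0}\,\mathbf f_0+\sum_{l=1}^p\alpha_l(z)\,\mathbf f_l.\tag{6}
$$
By separability, $\mathbf y(z)=\sum_u\mathbf y^{u,z_u}$ with $\mathbf y^{u,r}\in\mathcal E$. Whatever the value of $R\ge1$,
$$\|\mathbf y^{u,r}\|\le B+\sum_{l=1}^p|\alpha_{l,u}(r)|\,\|\mathbf f_l\|,$$
where the $\alpha_{l,u}$ are the tables of $\alpha_l$. Fix an integer $R$ of polynomial bit length that exceeds all these bounds and also exceeds $B/\delta$. Place the vertices of $J$ as in Lemma 7, and form the anchored instance.

Consider a standard solution with labeling $z$. Every cluster has $\bar n=P+n_0/k$ patterns, and the patterns of cluster $j$ sum to $PjR\mathbf e+\mathbf y_j(z)$. Define the constant
$$A=\sum_i\|\mathbf a_i\|^2-\frac1{\bar n}\sum_{j=1}^k(PjR)^2.$$
Since $\sum_j\mathbf y_j(z)=\mathbf 0$, we have $\sum_jj\,\mathbf e^T\mathbf y_j(z)=\mathbf f_0^T\mathbf y(z)$. Using (6) and orthogonality, we obtain
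$$
\begin{aligned}
\mathrm{SSE}&=\sum_i\|\mathbf a_i\|^2-\frac1{\bar n}\sum_{j=1}^k\|PjR\mathbf e+\mathbf y_j(z)\|^2\\
&=A-\frac1{\bar n}\Big(2PR\,\mathbf f_0^T\mathbf y(z)+\|\mathbf y(z)\|^2\Big)\\
&=A+\frac1{\bar n}\Big(\Delta(z)-\frac{\beta(z)^2}{4P^2R^2\omega_0}\Big).
\end{aligned}
$$
The term subtracted from $\Delta(z)$ lies in $[0,\delta)$, because $|\beta(z)|\le B<R\delta$. Hence a standard solution has $\mathrm{SSE}\le A$ if and only if $\Delta(z)=0$.

Set $\gamma=\min(A,\Gamma)$. If $\Phi$ is satisfiable, some standard solution has $\Delta(z)=0$, and its SSE is at most both $A$ and $\Gamma$. Conversely, by Lemma 8, a feasible solution with $\mathrm{SSE}\le\gamma$ yields a standard solution with $\mathrm{SSE}\le A$. Its labeling is admissible and has $\Delta(z)=0$, so $\Phi$ is satisfiable.

Every step after Lemma 6 takes time polynomial in $k$, $d$ and the encoding length of the network and its tables. □

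**Corollary 1** *There is an absolute constant $C$ with the following property. Fix $k\ge3$, $d\ge1$ and $w\ge2$. Suppose that (1), with these $k$ and $d$ and with treewidth at most $w$, can be solved in time $O(|I|^\eta)$, where $\eta\ge1$. Then for every $q\le kdw(\log k)/12$, one can decide in time $O(\nu^{C\eta})$ whether a graph with $\nu$ vertices has a clique of size $q$. The implied constants here may depend on $k$, $d$, $w$ and $\eta$.*

*Moreover, for each fixed $k\ge3$ and $d\ge1$, problem (1) is W[1]-hard with parameter $w$.*

*Proof* We may assume that $q\ge2$ and that the graph has an edge. Let $m=\lceil\log\nu\rceil$, and use $q$ blocks of $m$ Boolean variables to name $q$ vertices. The formula
$$
\bigwedge_{i<j}\ \bigvee_{(u,v)\text{ adjacent}}\big(\text{block }i\text{ names }u\ \wedge\ \text{block }j\text{ names }v\big)
$$
has at most $q^2\nu^2m$ leaves. It is satisfiable exactly when there is a clique of size $q$.

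When $q\le\kappa$, Theorem 2 converts it into an instance of (1) in time $(kdwq\nu)^{O(1)}$. This proves the first claim. Taking $w=2q$ gives $\kappa\ge q$, and hence a parameterized reduction from the clique problem, which is W[1]-hard (Cygan et al. 2015). □

The usual hypothesis on cliques is that, for some $\varepsilon>0$, no $q$ admits an $O(\nu^{\varepsilon q})$ algorithm. Under this hypothesis, Theorem 1 and Corollary 1 show that the best exponent for (1) is $\Theta(kdw\log k)$ throughout the range $k\ge3$, $d\ge1$, $w\ge2$.

*Remark 2* For fixed centers, dynamic programming finds an optimal assignment in time $k^{O(w)}|I|^{O(1)}$. If the coordinates are integers of absolute value at most $U$, one can also try all $(nU)^{O(kd)}$ tuples of possible centroids, a folklore method recalled by Bai et al. (2026). That method keeps $w$ out of the exponent of $n$, but it is exponential in the bit length. Our examples necessarily use long numbers. They show that, unless FPT = W[1], one cannot keep $w$ out of the exponent while remaining polynomial in the bit length.

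**Corollary 2** *Fix $k\ge3$, $d\ge1$ and a minor-closed class $\mathcal G$ of graphs. On cannot-link graphs from $\mathcal G$, problem (1) is solvable in polynomial time if $\mathcal G$ has bounded treewidth, and is NP-hard otherwise.*

*Proof* The first case is Theorem 1. A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour 1986), and 3-colorability of planar graphs is NP-complete (Garey et al. 1976).

Given a planar graph $J$, give every vertex the list $\{1,2,3\}$, place it at $\mathbf 0$, and take $R=1$. The anchored instance has a planar cannot-link graph. By Lemma 8, it has a feasible solution with $\mathrm{SSE}\le\Gamma$ exactly when $J$ is 3-colorable. □

**Conclusion** For fixed $k$ and $d$, a global minimum of the semi-supervised clustering model can be computed in polynomial time whenever the cannot-link graph has bounded treewidth or bounded rank-width. Under the clique hypothesis, our exponent has the optimal order for all $k\ge3$, $d\ge1$ and $w\ge2$. We do not know whether the factor $\log k$ is needed when the cannot-links form a forest. The results concern worst-case complexity, and we have not tested the algorithm numerically.

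## References

Babaki B, Guns T, Nijssen S (2014) Constrained clustering using column generation. In: CPAIOR 2014, pp 438–454

Bai T, Fomin F, Xu X (2026) Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377

Bonsma P, Cereceda L (2009) Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances. Theor Comput Sci 410:5215–5226

Cygan M, Fomin FV, Kowalik Ł, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S (2015) Parameterized algorithms. Springer, Cham

Davidson I, Ravi SS (2005) Clustering with constraints: feasibility issues and the k-means algorithm. In: Proceedings of the 2005 SIAM international conference on data mining

Ding H, Xu J (2020) A unified framework for clustering constrained data without locality property. Algorithmica 82:808–852

Erdős P, Rényi A (1960) On the evolution of random graphs. Publ Math Inst Hung Acad Sci 5:17–61

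Fernández-Baca D, Slutzki G (1994) Parametric problems on graphs of bounded tree-width. J Algorithms 16:408–430

Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. Theor Comput Sci 1:237–267

Gaspers S (2026) A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699

Hrubeš P, Yehudayoff A (2021) Shadows of Newton polytopes. In: 36th computational complexity conference

Inaba M, Katoh N, Imai H (1994) Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In: Proceedings of the tenth symposium on computational geometry, pp 332–339

Matoušek J (2002) Lectures on discrete geometry. Springer, New York

Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. J Glob Optim 9:113–119

Michini C, Wang Y (2026) Polyhedral structures for parametric linear programs. arXiv:2612.23316

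Mulmuley K, Shah P (2001) A lower bound for the shortest path problem. J Comput Syst Sci 63:253–267

Onn S, Rothblum UG (2004) Convex combinatorial optimization. Discrete Comput Geom 32:549–566

Oum S, Seymour P (2006) Approximating clique-width and branch-width. J Comb Theory Ser B 96:514–528

Pachter L, Sturmfels B (2004) Parametric inference for biological sequence analysis. Proc Natl Acad Sci USA 101:16138–16143

Piccialli V, Russo Russo A, Sudoso AM (2022) An exact algorithm for semi-supervised minimum sum-of-squares clustering. Comput Oper Res 147:105958

Robertson N, Seymour PD (1986) Graph minors. V. Excluding a planar graph. J Comb Theory Ser B 41:92–114

Wagstaff K, Cardie C, Rogers S, Schroedl S (2001) Constrained k-means clustering with background knowledge. In: ICML 2001, pp 577–584

Weibel C (2012) Maximal f-vectors of Minkowski sums of large numbers of polytopes. Discrete Comput Geom 47:519–537

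Xia Y (2008) A global optimization method for semi-supervised clustering. Data Min Knowl Disc. doi:10.1007/s10618-008-0104-3
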